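\documentclass{article}

\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\ReLU}{ReLU}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\OO}{\mathcal{O}}

\title{On the number of active neurons in exact ReLU networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A ReLU neuron can be read as a conditional statement, which either passes on its input or returns zero. We ask how many neurons have to take the first branch, on the worst input, when a network computes a given function exactly. For networks with skipping connections and of unrestricted size and depth, the answer is bounded in terms of the input dimension alone. Every continuous piecewise linear map on $\R^d$, with any number of pieces and outputs, is computed by a network in which at most $8d+4$ neurons are active at any input, counted over all layers together. An explicit function requires $2d$. For exact sorting of $N$ numbers the optimum lies between $N-1$ and $8N-12$, whereas networks made of comparison elements need at least $\frac12N\log_2N$ active neurons if $N$ is a power of two. Our networks are very large in general. However, $N^{1+o(1)}$ neurons suffice to sort exactly with only $\OO(N\log N/\log\log N)$ of them active.
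\end{abstract}

\section{Introduction}

The functions represented by ReLU networks are precisely the continuous and piecewise linear (CPWL) ones, with finitely many pieces~\cite{arora}. Huybrechs~\cite{huybrechs} proposes to read such a network as an algorithm in which each neuron is an if-statement. He compiles more general conditional statements into neurons, and he constructs networks that sort exactly and that approximate special functions by recursive folding.

The analogy has a gap. A conventional algorithm executes only the branches it takes, and most of its code may be idle on a given input. In the compiled networks of~\cite{huybrechs} both branches are computed and then combined. Of the order of $N(\log N)^2$ neurons produce a nonzero value in the sorting network, and in the folding networks that number grows with the depth of the recursion. One might suspect that continuity makes such growth unavoidable. A network can not jump from one branch to another, and arbitrarily many branches may meet in a single point.

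In this paper we determine, up to a constant factor, how far the number of nonzero neurons can be reduced. It turns out that the number of branches is irrelevant, provided the network may be large and deep. Only the dimension of the input matters.

\subsection{The activity of a ReLU network algorithm}\label{ss:model}

By a \emph{network} with input $x\in\R^d$ we mean a finite sequence of neurons
\[
 u_i=\ReLU(a_i)=\max(0,a_i),
\]
where $a_i$ is an affine function of $x$ and of $u_1,\ldots,u_{i-1}$. The outputs are affine functions of $x$ and of all the $u_i$. Thus, skipping connections are allowed. The weights are arbitrary real numbers. The \emph{size} is the number of neurons and the \emph{depth} is the largest number of neurons on a directed path.

\begin{definition}
Neuron $i$ is \emph{active} at $x$ if $a_i(x)>0$. The \emph{activity} of a network is the largest number of neurons that are active at one point of its domain.
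\end{definition}

This quantity also has a meaning for ordinary layered networks. Since $\ReLU(a)=a+\ReLU(-a)$, we can replace every neuron by the one with the opposite input. On a bounded domain, each skipping connection can then be replaced by neurons $\ReLU(y+B)$ with $B$ so large that their input is always positive. A network of activity $A$ thereby becomes a network without skipping connections in which at most $A$ neurons have a negative input at any point. All other neurons act as the identity there.

\subsection{Structure of the paper and results}

We begin in~\S\ref{s:comparison} with sorting by comparison elements. In~\S\ref{s:branching} we describe a multiway conditional statement with low activity, which is the building block of the general construction in~\S\ref{s:general}. Lower bounds follow in~\S\ref{s:lower}, and we return to sorting in~\S\ref{s:sorting}. For networks as defined above, the results are:
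\begin{itemize}
 \item in~\S\ref{s:comparison} we show that any network which sorts $N=2^L$ numbers with comparison elements has activity at least $\frac12N\log_2N$, regardless of its size
 \item in~\S\ref{s:general} we prove the main result, Theorem~\ref{thm:main}: every CPWL map on $\R^d$ is computed exactly by a network, possibly very large, of activity at most $8d+4$
 \item in~\S\ref{s:lower} we give a function that requires activity $2d$, and we show that the main result needs both unbounded depth and skipping connections
 \item in~\S\ref{s:sorting} we conclude that the least activity of exact sorting is $\Theta(N)$, and we achieve activity $\OO(N\log N/\log\log N)$ with size $N^{1+o(1)}$.
\end{itemize}

\subsection{Related work}

Exact representations of CPWL functions have mostly been studied in terms of size and depth. Depth logarithmic in $d$ is achieved in~\cite{arora,he}, and two hidden layers were recently shown to suffice~\cite{brunck}. By Proposition~\ref{prop:depth}, no construction of such depth can have an activity bounded in terms of $d$. We are not aware of an earlier bound of that kind for exact representation. Networks are treated as programs in~\cite{hertrichsering} and, for approximate computation, in~\cite{kratsios}. Recent results on the width and depth needed for order statistics include~\cite{dutta,safran}.

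Sparse activity was an early argument in favour of ReLU~\cite{glorot}. For Boolean and threshold circuits, the number of gates that output one is known as the \emph{energy}. Every Boolean function of $n$ variables has a circuit of AND, OR and NOT gates with energy $\OO(n)$, see~\cite{dinesh} and its references. The closest work to ours is that of Uchizawa, Douglas and Maass~\cite{uchizawa}, who convert linear decision trees into threshold circuits of low energy by letting a gate inhibit later ones. We use the same device. However, threshold gates are discontinuous, and our difficulty lies in the transitions between branches that continuity imposes.

We borrow two more ideas. Locating a point in a hyperplane arrangement by way of nearby intersections goes back to Meyer auf der Heide~\cite{meyer}. Moving a convex set by small caps is used for narrow networks by Hanin and Sellke~\cite{hanin}. The only result we quote without proof is a theorem on sorting networks from~\cite{chvatal}, and it is used only in Theorem~\ref{thm:small}.

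\section{The activity of sorting by comparison elements}\label{s:comparison}

A comparison element maps $(a,b)$ to
\[
 \min(a,b)=a-\ReLU(a-b) \quad\mbox{and}\quad \max(a,b)=b+\ReLU(a-b).
\]
One may also use $\ReLU(b-a)$, or both neurons as in~\cite{huybrechs}. The bitonic network in that reference has $\frac14NL(L+1)$ elements for $N=2^L$, and each of them contains an active neuron if the inputs are distinct. The sorting network of~\cite{aks} reduces this count to $\OO(N\log N)$. One could hope to do better with a much larger network in which most elements rarely exchange their values. An elementary argument rules that out.

\begin{theorem}\label{thm:comparison}
Let $N=2^L$. Consider a network of comparison elements that sorts $N$ numbers, in which each element with inputs $a,b$ contains at least one of the neurons $\ReLU(a-b)$ and $\ReLU(b-a)$. Its activity is at least $\frac12NL$.
\end{theorem}
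\begin{proof}
Select one such neuron in each element, say $\ReLU(a-b)$. Let the line carrying $a$ continue to the $\min$ output and the line carrying $b$ to the $\max$ output. The element then exchanges the values on its lines precisely when the selected neuron is active. Number the lines by their final positions.

Let $p$ be the input with ones on the first $N/2$ lines and zeros on the others. Every line ends with a different value than it started with, so there are at least $N/2$ exchanges. Follow each of the $N$ entries along its trajectory through the network. If $p$ is perturbed by less than $\frac12$ in each entry, all elements that compared a zero with a one behave as before. Every other element joins two trajectories of zeros or two trajectories of ones. With the trajectories as lines, these elements form two sorting networks on $N/2$ lines, which act on disjoint parts of the perturbation. By induction and scaling we can choose the perturbation so that each performs $\frac14N(L-1)$ exchanges or more. The total is at least $\frac12NL$.
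\end{proof}

The bound resembles the classical one for comparison sorting. We will see that general ReLU networks are not subject to it.

\section{Multiway branching in a ReLU network}\label{s:branching}

\subsection{A special case: functions of one variable}\label{ss:univariate}

Consider knots $x_0<\dots<x_m$ and the associated hat functions $\phi_0,\ldots,\phi_m$ on $[x_0,x_m]$. For $j<m$ we have
\[
 \phi_j(x)=\ReLU\left(\frac{x_{j+1}-x-\sum_{i<j}(x_{j+1}-x_i)\phi_i(x)}{x_{j+1}-x_j}\right).
\]
Indeed, the argument is affine between knots, equals one at $x_j$, vanishes at the earlier knots and at $x_{j+1}$, and is negative afterwards. Each hat function is therefore a single neuron, apart from $\phi_m=1-\sum_{j<m}\phi_j$ which needs none. Every CPWL function on a bounded interval can be computed with activity two. This includes the interpolants of $x^2$, $e^x$ and $\cos x$ in~\cite{huybrechs}, at the price of one neuron per piece.

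In this formula the earlier neurons switch off the later ones. We retain that mechanism in higher dimensions.

\subsection{Else-if chains}

We want to imitate the statement
\begin{verbatim}
    if G > 0 then
        do nothing
    elseif g1 > 0 then
        branch 1
    elseif g2 > 0 then
        branch 2
    ...
    end
\end{verbatim}
Given \emph{tests} $g_1,\ldots,g_m$, a \emph{gate} $G\geq0$ and a constant $C\geq1$, the corresponding \emph{chain} consists of the neurons
\begin{equation}\label{eq:chain}
 u_i=\ReLU(a_i),\qquad a_i=g_i-C^i\,(G+u_1+\dots+u_{i-1}),\qquad i=1,\ldots,m.
\end{equation}
Let $r\geq0$ be an upper bound for all tests. It may depend on the input, and the network does not have to compute it. We call index $i$ \emph{live} if $a_i>-r/C$. The index of an active neuron is live.

\begin{lemma}\label{lem:chain}
The chain~\eqref{eq:chain} has the following properties.
\begin{enumerate}
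 \item[(i)] If $G=0$, then $u_1+\dots+u_m\geq C^{-m}\max_i g_i$.
 \item[(ii)] If $i$ is live, then $r>0$, $G<2r/C$, $g_i>-r/C$, and $g_k<2r/C$ for all $k<i$.
\end{enumerate}
In particular, every live index $i$ other than the last one satisfies $|g_i|<2r/C$.
\end{lemma}
\begin{proof}
The sums $S_k=G+u_1+\dots+u_k$ are nonnegative and nondecreasing, and $g_k=a_k+C^kS_{k-1}\leq C^kS_k$. This gives (i). If $i$ is live, then $g_i\geq a_i>-r/C$ and $C^iS_{i-1}<g_i+r/C\leq2r$. The rest of (ii) follows from $0\leq G\leq S_{i-1}$ and from $g_k\leq C^{i-1}S_{i-1}$ for $k<i$.
\end{proof}

Thus, a chain of any length costs one active neuron, plus one for each test that is nearly zero.

\subsection{Few tests are nearly zero at the same time}

From here on $|\cdot|$ is the Euclidean norm, and a map $z$ is called \emph{homogeneous} if $z(tx)=tz(x)$ for $t\geq0$. For any finite family of linear subspaces of $\R^n$ there is a constant $\kappa\geq1$ such that
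\begin{equation}\label{eq:kappa}
 \dist\Big(x,\bigcap_iY_i\Big)\leq\kappa\max_i\dist(x,Y_i)
\end{equation}
for all $x$ and all nonempty subfamilies $(Y_i)$. This holds because both sides are norms on the quotient by the intersection.

At most $n-1$ generic hyperplanes through the origin contain a given nonzero point. We need a version of this fact in which each test is measured against its own scale, and in which those scales may differ by arbitrarily large factors.

\begin{lemma}\label{lem:ties}
Let $z_1,\ldots,z_m$ be homogeneous CPWL maps from $\R^n$ to Euclidean spaces. Choose linear forms $\ell_1,\ldots,\ell_m$ on these spaces one after another, each outside a certain finite union of proper subspaces. Then there is an $\varepsilon>0$ such that, for every $x$, at most $n-1$ indices $i$ satisfy
\begin{equation}\label{eq:tie}
 |\ell_i(z_i(x))|<\varepsilon\,|z_i(x)|.
\end{equation}
\end{lemma}
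\begin{proof}
Cover $\R^n$ by finitely many cones on which all $z_i$ are linear. We impose the conditions below for each cone and take the smallest $\varepsilon$, so we may assume that the $z_i$ are linear. Put $V_i=\ker z_i$ and $K_i=\ker(\ell_i\circ z_i)\supseteq V_i$. Let $Y$ range over the intersections of some of the $V_1,\ldots,V_m$ and some of the $K_1,\ldots,K_{i-1}$, including $Y=\R^n$. We require that
\begin{equation}\label{eq:generic}
 Y\not\subseteq V_i\quad\Longrightarrow\quad Y\not\subseteq K_i .
\end{equation}
Each $Y\not\subseteq V_i$ excludes the forms $\ell_i$ that vanish on $z_i(Y)\neq\{0\}$, which is a proper subspace of forms.

Let $\kappa$ be the constant in~\eqref{eq:kappa} for all $V_i$ and $K_i$, and write $b_i=\dist(x,V_i)$. For $\varepsilon$ small enough, independently of $x$, inequality~\eqref{eq:tie} implies $\dist(x,K_i)<\kappa^{-n}b_i$. Suppose that this holds for $n$ indices. Sort their values $b_i>0$, and split them into groups wherever the ratio of consecutive values exceeds $\kappa$.

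Consider a group with smallest value $B$. Its members satisfy $b_i\leq\kappa^{n-1}B$, hence $\dist(x,K_i)<B/\kappa$. The members of lower groups satisfy $b_i<B/\kappa$. Start with the intersection of the $V_i$ of all lower groups, or with $\R^n$ if there are none. Intersect it with the $K_i$ of the present group in increasing order of $i$. By~\eqref{eq:kappa}, each subspace in this process has distance less than $B$ to $x$, so it is not contained in any $V_i$ of the present group. By~\eqref{eq:generic}, every step lowers the dimension. Intersecting next with the $V_i$ of the group lowers it once more, and yields the starting space for the next group. Over all groups the dimension drops by at least $n+1$, which is impossible.
\end{proof}

We call such forms \emph{generic}, and an index satisfying~\eqref{eq:tie} a \emph{tie}. Generic forms exist arbitrarily close to any given ones, and rescaling them only affects $\varepsilon$. We will apply the lemma to the tests of many chains at once, so that they share a single budget of $n-1$ ties.

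\section{A network of low activity for any piecewise linear function}\label{s:general}

We first consider a homogeneous CPWL map $f$ on $\R^n$. All networks in the construction are without biases, so all neurons are homogeneous functions of $x$. We call a function \emph{available} if it is a linear combination of the entries of $x$ and of the neurons constructed so far.

The network has two parts. The first locates $x$ among the pieces of $f$, using one subroutine for each face of lower dimension. The second writes $x$ exactly as a combination of fixed vectors belonging to the faces that were found, which determines $f(x)$.

We use one more elementary fact. If $\phi\geq0$ is a homogeneous CPWL function with zero set $Z$, then
\begin{equation}\label{eq:errorbound}
 \dist(x,Z)\leq K\phi(x)
\end{equation}
for some constant $K$. To see this, divide $\R^n$ into simplicial cones on which $\phi$ is linear, expand $x$ in the generators of its cone, and drop the generators on which $\phi$ is positive. Since CPWL functions are Lipschitz continuous, any CPWL function that vanishes on $Z$ is bounded in modulus by a multiple of $\phi$.

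\subsection{Faces and the cones around them}

Choose finitely many hyperplanes through the origin, with intersection $\{0\}$, such that $f$ is linear on each of the closed regions they define. Let $\HH$ be the set of linear forms of norm one whose kernel is one of these hyperplanes, with both signs included.

A \emph{flat} is an intersection of some of the hyperplanes, or $\R^n$ itself. A \emph{face} is a maximal set on which every $h\in\HH$ has a constant sign in $\{-,0,+\}$. The span $V_F$ of a face $F$ is a flat, and $\dim F=\dim V_F$. Let $\HH_F$ be the set of $h\in\HH$ that are positive on $F$. We write $E\leq F$ if $\HH_E\subseteq\HH_F$, which means that $E$ lies in the closure of $F$.

Let $\pi_F$ be the orthogonal projection onto $V_F^\perp$, and let $r_F(x)=|\pi_Fx|$ be the distance to $V_F$. We define the cones
\begin{align*}
 T_F(c)&=\{x: h(x)\geq c\,r_F(x)\ \mbox{for all } h\in\HH_F\},\\
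 U_F&=\{x: h(x)> r_F(x)\ \mbox{for all } h\in\HH_F\}.
\end{align*}
Both contain $F$, and both equal $\R^n$ for $F=\{0\}$. If a point of $U_F$ lies in the face $X$, then $F\leq X$.

\begin{lemma}\label{lem:nested}
If $\dim E\leq\dim F$ and $U_E$ meets $T_F(1)$, then $E\leq F$. In particular, the cones $U_F$ of distinct faces of equal dimension are disjoint.
\end{lemma}
\begin{proof}
Let $x$ be a common point, and suppose that $V_E\not\subseteq V_F$. Then some $h\in\HH_E$ vanishes on $V_F$, and $r_E(x)<h(x)\leq r_F(x)$. By the assumption on the dimensions we also have $V_F\not\subseteq V_E$, which in the same way gives $r_F(x)\leq r_E(x)$. This contradiction shows that $V_E\subseteq V_F$. For $h\in\HH_E$, either $h$ or $-h$ thus belongs to $\HH_F$. Since $h(x)>0$ and $x\in T_F(1)$, it is $h$.
\end{proof}

The next lemma finds a face from which a fixed angular resolution suffices to distinguish the faces of dimension $j$.

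\begin{lemma}\label{lem:viewpoint}
There is a $\delta\in(0,1)$ with the following property. For every $y\in\R^n$ and $1\leq j\leq n$ there is a face $E$ with $\dim E<j$ and $y\in T_E(4)$ such that
\begin{equation}\label{eq:viewpoint}
 \max\big(r_F(y),|h(y)|\big)\geq10\,\delta\,r_E(y)
\end{equation}
for all faces $F$ of dimension $j$ and all $h\in\HH_F$.
\end{lemma}
\begin{proof}
Let $\kappa$ be the constant in~\eqref{eq:kappa} for the flats and put $\delta=(4\kappa)^{-n}/10$. Let $m_i$ be the least distance from $y$ to a flat of dimension $i$. Take the largest $i<j$ such that $i=0$ or $m_i<m_{i-1}/(4\kappa)$, and let $V$ be a nearest flat of dimension $i$.

If $h\in\HH$ does not vanish on $V$, then $V\cap\ker h$ is a flat of dimension $i-1$. Hence $m_{i-1}\leq\kappa\max(m_i,|h(y)|)$, which forces $|h(y)|>4m_i$. Such forms therefore have the same nonzero sign at $y$ and at its projection onto $V$. The face $E$ containing that projection satisfies $V_E=V$ and $y\in T_E(4)$.

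Finally, for $F$ and $h$ as in the statement, $V_F\cap\ker h$ is a flat of dimension $j-1$. The left side of~\eqref{eq:viewpoint} is thus at least $m_{j-1}/\kappa$. By the maximality of $i$, this is at least $(4\kappa)^{-n}m_i$.
\end{proof}

\subsection{A subroutine for each face}

The subroutine of a face $E$ determines the direction of $\pi_Ex$ with resolution $\delta$. It has a gate $G_E\geq0$ by which it can be switched off. For now we treat the gates as arbitrary additional inputs.

\begin{lemma}\label{lem:subroutine}
There are subroutines for all faces $E$ with $\dim E<n$, some of whose neurons are designated as \emph{direction neurons}, such that the following holds for all values of the gates.
\begin{enumerate}
 \item[(a)] If a neuron of subroutine $E$ is active at $x$, then $G_E<r_E(x)/4$.
 \item[(b)] If $G_E=0$ and $r_E(x)>0$, then a direction neuron of $E$ is active at $x$.
 \item[(c)] If the same direction neuron of $E$ is active at $x$ and at $y$, then
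 \[
  \left|\frac{\pi_Ex}{r_E(x)}-\frac{\pi_Ey}{r_E(y)}\right|<\delta.
 \]
 \item[(d)] If $k$ subroutines contain a neuron that is active at $x$, then they contain at most $2k+2(n-1)$ active neurons together.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $z=\pi_Ex$. Each subroutine consists of two chains, both with gate $G_E$ and with $r=|z|$. Their constants $C_1$ and $C_2$ will be at least $8$, so (a) follows from Lemma~\ref{lem:chain}(ii).

\emph{The first chain estimates $|z|$.} Its tests are $e\cdot z$, for at most $2n$ unit vectors $e\in V_E^\perp$. We take one within distance $1/(2\sqrt n)$ of each vector of an orthonormal basis of $V_E^\perp$, and one within that distance of its negative. The largest test is then at least $|z|/(2\sqrt n)$. We choose these forms to be generic for all faces together, applying Lemma~\ref{lem:ties} to the maps $\pi_E$ with one copy per test. With $C_1=\max(8,2/\varepsilon)$, every live index of a first chain other than the last is a tie. The first chains of $k$ subroutines thus contain at most $k+n-1$ active neurons.

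Let $\rho$ be the sum of the neurons in this chain, multiplied by $2\sqrt n\,C_1^{2n}$. It is a nonnegative CPWL function of $(z,G_E)$. Denote its value for $G_E=0$ by $\rho_0(z)$. By Lemma~\ref{lem:chain}(i), and because each neuron is at most $|z|$,
\[
 |z|\leq\rho_0\leq M|z|,\qquad M=4n^{3/2}C_1^{2n}.
\]
Moreover, $|\rho-\rho_0|\leq\Lambda G_E$ for some constant $\Lambda$.

\emph{The second chain finds the direction.} Its neurons are the direction neurons. Let $s=1/\lceil40M/\delta^2\rceil$, and take an $s$-net of the unit sphere of $V_E^\perp$ with at most $(3/s)^n$ points. For each $w\in V_E^\perp$, some $e$ in the net satisfies $e\cdot w\geq(1-s)|w|$. There is one test for each pair $(e,\theta)$, with $e$ in the net and $\theta\in\{1-s,1-2s,\ldots,s\}$, listed in order of decreasing $\theta$. The test is
\[
 g_{e,\theta}=e'\cdot z-\theta'\rho,\qquad\mbox{with } |e'|=1 \mbox{ and } |e'-e|+|\theta'-\theta|\leq s/2.
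\]
It is at most $|z|$, as required. We choose the forms $(e',-\theta')$ to be generic for all faces together, now applying Lemma~\ref{lem:ties} to the maps $x\mapsto(z,\rho_0(z))$. These maps do not involve the gates.

If a second chain has a live index, then $|\rho-\rho_0|\leq2\Lambda|z|/C_2$. Each live index other than the last therefore satisfies $|e'\cdot z-\theta'\rho_0|<(2+2\Lambda)|z|/C_2$. For large $C_2$ it is a tie. The second chains thus also contain at most $k+n-1$ active neurons, and (d) follows.

We also require $C_2\geq(2+4\Lambda)/s$. For $z\neq0$ put $w=z/\rho_0$, so that $1/M\leq|w|\leq1$. If $G_E=0$, or if the second chain has a live index, then all its tests satisfy
\begin{equation}\label{eq:caps}
 \big|g_{e,\theta}/\rho_0-(e\cdot w-\theta)\big|\leq s.
\end{equation}
For $\theta=s$ and the best $e$ this gives $g_{e,\theta}/\rho_0\geq(1-s)/M-2s>0$. Lemma~\ref{lem:chain}(i) now implies (b).

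For (c), suppose that neuron $(e,\theta)$ is active. Its test is positive, so $e\cdot w>\theta-s$. If $\theta<1-s$, then all tests with threshold $\theta+s$ come earlier and are less than $2|z|/C_2\leq s\rho_0$. By~\eqref{eq:caps} we obtain $(1-s)|w|<\theta+3s$, and hence $|w|<\theta+4s$. The latter also holds if $\theta=1-s$. It follows that
\[
 \left|\frac{z}{|z|}-e\right|^2=\frac{2(|w|-e\cdot w)}{|w|}<10sM\leq\frac{\delta^2}{4},
\]
which proves (c).
\end{proof}

\subsection{Deciding which subroutines to call}

We connect the subroutines in order of increasing dimension. For the face $\{0\}$ we use the gate $0$. For a face $F$ with $0<\dim F<n$, consider all neurons in subroutines of lower dimension that vanish identically on $T_F(4)$. Let $Z_F$ be the zero set of their sum. We take $G_F$ to be a positive multiple of that sum, chosen by~\eqref{eq:errorbound} such that
\begin{equation}\label{eq:gate}
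 G_F(x)\geq\dist(x,Z_F).
\end{equation}
By construction $G_F=0$ on $T_F(4)$.

\begin{proposition}\label{prop:locate}
The resulting network has the following properties.
\begin{enumerate}
 \item[(i)] Every neuron of subroutine $F$ vanishes outside $U_F$.
 \item[(ii)] If $y\neq0$ lies in the face $F$, then some neuron in a subroutine of dimension less than $\dim F$ is active at $y$ and vanishes outside $U_F$.
\end{enumerate}
Its activity is at most $4n-2$.
\end{proposition}
\begin{proof}
By (i) and Lemma~\ref{lem:nested}, at most one subroutine of each dimension $0,\ldots,n-1$ contains an active neuron at a given point. The bound on the activity then follows from Lemma~\ref{lem:subroutine}(d).

We prove (i) and (ii) by induction on $j=\dim F$. For $j=0$ there is nothing to show. Let $j\geq1$, and suppose that $y$ lies in no flat of dimension less than $j$. Take $E$ as in Lemma~\ref{lem:viewpoint}. Then $G_E(y)=0$ and $r_E(y)>0$, so a direction neuron $v$ of $E$ is active at $y$. Let $x$ be any point where $v$ is active. Both points lie in $U_E$ by induction, and by homogeneity we may scale them so that $r_E(x)=r_E(y)=1$.

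If either point lies in $T_F(4)$, then $E\leq F$ by Lemma~\ref{lem:nested}. In that case $r_F\leq r_E$. Furthermore, $r_F$ and all $h\in\HH_F\setminus\HH_E$ depend only on the projection onto $V_E^\perp$. For these $h$, Lemma~\ref{lem:subroutine}(c) and~\eqref{eq:viewpoint} give
\begin{equation}\label{eq:compare}
 |h(x)-h(y)|<\delta,\qquad |r_F(x)-r_F(y)|<\delta,\qquad \max\big(r_F(y),|h(y)|\big)\geq10\delta.
\end{equation}

\emph{Proof of (ii).} For $y\in F$ the above applies with $r_F(y)=0$. If $h\in\HH_F\setminus\HH_E$, then $h(x)>9\delta>r_F(x)$ by~\eqref{eq:compare}. If $h\in\HH_E$, then $h(x)>r_E(x)\geq r_F(x)$. Hence $x\in U_F$, and $v$ is the required neuron.

\emph{Proof of (i).} Here $j<n$. We first show that $Z_F\subseteq T_F(2)$. Let $y\in Z_F$ be nonzero. By the definition of the gate, every neuron in a subroutine of dimension less than $j$ that is active at $y$ is also active somewhere in $T_F(4)$.

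If $y$ lies in a face $X$ of dimension less than $j$, we apply this to the neuron supplied by (ii). We find that $U_X$ meets $T_F(4)$, so $X\leq F$. Thus $y$ lies in the closure of $F$, which is contained in $T_F(2)$.

Otherwise, take $E$ and $v$ as above and choose $x\in T_F(4)$ with $v(x)>0$. For $h\in\HH_E$ we have $h(y)\geq4r_E(y)\geq4r_F(y)$. For $h\in\HH_F\setminus\HH_E$, the inequality $h(x)\geq4r_F(x)$ and~\eqref{eq:compare} yield
\[
 h(y)\geq4r_F(y)-5\delta.
\]
If $r_F(y)\geq10\delta$, this is at least $2r_F(y)$. If not, then $|h(y)|\geq10\delta$. Since $h(y)\geq-5\delta$, we get $h(y)\geq10\delta$ and $4r_F(y)\leq h(y)+5\delta\leq2h(y)$. In all cases $y\in T_F(2)$.

Now let a neuron of subroutine $F$ be active at some point $x$, and put $r=r_F(x)$. By Lemma~\ref{lem:subroutine}(a) and~\eqref{eq:gate}, we have $r>0$ and there is a $y\in Z_F$ with $|x-y|<r/4$. For all $h\in\HH_F$,
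\[
 h(x)\geq2r_F(y)-\frac r4\geq\frac{3r}{2}-\frac r4>r.
\]
Therefore $x\in U_F$.
\end{proof}

For each face $F\neq\{0\}$, let $w_F$ be the sum of all neurons of this network that vanish outside $U_F$. This function is available, nonnegative, positive on $F$ and zero outside $U_F$. That is all we need from the first part.

\subsection{Exact output by elimination}

Spending neurons on each output separately would multiply the activity by the number of outputs. Instead, we decompose the input by a form of Gaussian elimination.

Choose linear forms $\xi_1,\ldots,\xi_n$ such that $\xi_1,\ldots,\xi_k$ are coordinates on every flat of dimension $k$. Almost every choice has this property. For $\dim F\geq j$ we can then fix a vector $p_{j,F}\in V_F$ with
\[
 \xi_1(p_{j,F})=\dots=\xi_{j-1}(p_{j,F})=0,\qquad \xi_j(p_{j,F})=1.
\]

\begin{proposition}\label{prop:eliminate}
One can add neurons, at most $4n-2$ of which are active at any point, so that there are available functions $c_{j,F}$, vanishing outside $U_F$, with
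\begin{equation}\label{eq:decomposition}
 x=\sum_{j=1}^n\ \sum_{\dim F\geq j}c_{j,F}(x)\,p_{j,F}\qquad\mbox{for all } x\in\R^n.
\end{equation}
\end{proposition}
\begin{proof}
\emph{Selecting a face for each $j$.} The function $\mu_j=\sum_{\dim F\geq j}w_F$ vanishes precisely on the faces of dimension less than $j$. Let $Q$ be the number of faces, and order them arbitrarily. For each $j$ we add a chain with gate $0$, with $r=\mu_j$, and with the tests
\[
 w_F-\theta_{j,F}\,\mu_j,\qquad \dim F\geq j,\qquad 0<\theta_{j,F}<1/Q.
\]
We choose these forms to be generic for all $j$ and $F$ together, applying Lemma~\ref{lem:ties} to the maps $(w_F,\mu_j)$. The constant $C$ of the chains is taken larger than $2/\varepsilon$ and than all $1/\theta_{j,F}$. By Lemma~\ref{lem:chain}, the $n$ chains have at most $n+(n-1)$ live indices in total, and $w_F(x)>0$ whenever $(j,F)$ is live.

Let $a_{j,F}$ be the input of neuron $(j,F)$. The function
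\[
 D_{j,F}=\ReLU(a_{j,F})-a_{j,F}=\max(0,-a_{j,F})
\]
is available without a further neuron. If $\mu_j(x)>0$, then some test in chain $j$ is positive. Some neuron of the chain is then active, and $D_{j,F}(x)=0$ for that $F$.

\emph{Eliminating one coordinate.} Starting from $R_0(x)=x$, we construct available residual vectors $R_j$ with
\begin{equation}\label{eq:invariant}
 \xi_1(R_j)=\dots=\xi_j(R_j)=0,\qquad R_j(x)\in V_X \mbox{ whenever $x$ lies in the face } X.
\end{equation}
Assume this for $j-1$. By the choice of the $\xi_i$, the residual $R_{j-1}$ vanishes on all faces of dimension less than $j$. By~\eqref{eq:errorbound}, the function $\psi=\xi_j(R_{j-1})$ thus satisfies $|\psi|\leq K\mu_j$ for some $K>0$. For both signs, and for all $F$ with $\dim F\geq j$, we add the neurons
\[
 v^\pm_{j,F}=\ReLU\Big(\pm\psi-KC\,D_{j,F}-\sum_{F'\text{ before }F}v^\pm_{j,F'}\Big).
\]
Since $S+\ReLU(y-S)=\max(S,y)$, they accumulate a maximum:
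\[
 \sum_Fv^\pm_{j,F}=\max\Big(0,\max_F\,(\pm\psi-KC\,D_{j,F})\Big)=\max(0,\pm\psi).
\]
The second equality holds because either some $D_{j,F}$ is zero, or $\mu_j=0$ and hence $\psi=0$. The functions $c_{j,F}=v^+_{j,F}-v^-_{j,F}$ therefore add up to $\psi$.

At any point only neurons of one sign can be active. If $v^\pm_{j,F}$ is active, then $D_{j,F}<\mu_j/C$, so $(j,F)$ is live. This implies $w_F(x)>0$, hence $x\in U_F$ and $V_F\subseteq V_X$. Consequently
\[
 R_j=R_{j-1}-\sum_Fc_{j,F}\,p_{j,F}
\]
satisfies~\eqref{eq:invariant}. At the end $R_n=0$, which is~\eqref{eq:decomposition}. Each of the at most $2n-1$ live indices accounts for at most two active neurons.
\end{proof}

\begin{theorem}\label{thm:main}
Every homogeneous CPWL map $f:\R^n\to\R^m$ is computed exactly by a network with skipping connections of activity at most $8n-4$. Every CPWL map $f:\R^d\to\R^m$ is computed exactly by such a network of activity at most $8d+4$.
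\end{theorem}
\begin{proof}
In the homogeneous case, let $L_F$ be the linear map on $V_F$ that agrees with $f$ on the closure of $F$. If $F\leq X$, then $L_F$ is the restriction of $L_X$. For $x\in X$, all nonzero terms in~\eqref{eq:decomposition} have $F\leq X$. Applying $L_X$ gives
\[
 f(x)=\sum_{j,F}c_{j,F}(x)\,L_F(p_{j,F}).
\]
The vectors $L_F(p_{j,F})$ are constant, so all entries of $f$ are available. Propositions~\ref{prop:locate} and~\ref{prop:eliminate} bound the activity by $8n-4$.

In general, $tf(x/t)$ is a homogeneous CPWL map on the half-space $t>0$. It is Lipschitz continuous, so it extends to $t=0$, and by reflection in $t$ to $\R^{d+1}$. We apply the first statement with $n=d+1$ and fix $t=1$.
\end{proof}

\begin{remark}
The theorem covers every finite program of affine assignments and nested conditional statements on signs, as long as its final result is continuous on $\R^d$. The neurons depend only on the hyperplanes, and $f$ enters through the output weights.
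\end{remark}

\section{Lower bounds on the activity}\label{s:lower}

\subsection{Two active neurons per dimension}

In a linear finite element space on a $d$-dimensional mesh, at most $d+1$ basis functions are nonzero at any point. Networks match this for $d=1$, as we saw in~\S\ref{ss:univariate}. We now show that they can not do so in higher dimensions. We denote by $f'(p;y)$ the one-sided derivative of $f$ at $p$ in the direction $y$.

\begin{lemma}\label{lem:local}
Let a network of activity $A$ compute $f$ on a convex domain.
\begin{enumerate}
 \item[(i)] If the same neurons are active at $p$ and at $q$, then $f$ is affine on the segment $[p,q]$.
 \item[(ii)] If $k$ neurons are active at an interior point $p$, then $f'(p;\cdot)$ is computed on the whole space by a network without biases of activity at most $A-k$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (i) we use induction over the neurons. The input of each is affine on the segment, and it is either positive at both ends or nonpositive at both ends. Its output is therefore affine too.

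For (ii), replace the neurons with positive input at $p$ by the identity, delete those with negative input, and drop all biases. By the chain rule the new network computes $f'(p;\cdot)$. Any of its neurons that is active at $y$ is active in the original network at $p+ty$ for small $t>0$. So are the $k$ neurons that were active at $p$.
\end{proof}

Taking $p=0$ shows that biases do not help for homogeneous functions, as observed for size and depth in~\cite{hertrichbasu}. In a network without biases, the first neuron whose input is not identically zero has a linear form as its input. We call it the \emph{leading neuron}. Note also that neither adding a linear map to $f$ nor restricting $f$ to a subspace increases the activity. Below, $e_i$ denotes the $i$-th coordinate vector.

\begin{theorem}\label{thm:lower}
Every network that computes
\[
 f(x)=\sum_{t\in\{-1,0,1\}}\ \sum_{c\in\{-2,\ldots,2\}^d}|c\cdot(x-te_1)|
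\]
exactly on $[-2,2]^d$ has activity at least $2d$.
\end{theorem}
\begin{proof}
We first show that every function on $\R^n$ of the form
\begin{equation}\label{eq:hard}
 g(x)=\sum_{c\in\{-2,\ldots,2\}^n}\omega_c\,|c\cdot x|,\qquad\omega_c>0,
\end{equation}
requires activity $2n-1$. For $n=1$ this holds because $g$ is not affine.

Let $n\geq2$, and take a network without biases whose leading neuron has input $a\cdot x$. The class~\eqref{eq:hard} is invariant under permutations and sign changes of the coordinates, so we may assume $a_1>0$ and $a_2\geq0$. The leading neuron is then active at both $e_1$ and $e_1+e_2$. The function $g$ is not affine between these points, because all its terms are convex and $x_1-2x_2$ changes sign. By Lemma~\ref{lem:local}(i) the two sets of active neurons differ, so one of them has at least two elements.

Up to a linear function, the derivative of $g$ at $e_1$ consists of the terms with $c_1=0$. At $e_1+e_2$ it consists of those with $c_1=-c_2$. In either case, its restriction to the hyperplane where the first coordinate vanishes has the form~\eqref{eq:hard} in $n-1$ variables. Lemma~\ref{lem:local}(ii) and induction give an activity of at least $2+(2n-3)$.

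Finally, $f$ is not affine on $[-e_1,e_1]$, so some neuron is active at one of the endpoints. The derivative of $f$ there has the form~\eqref{eq:hard} with $n=d$, up to a linear function. The activity is at least $1+(2d-1)$.
\end{proof}

\subsection{The role of depth and of skipping connections}

\begin{proposition}\label{prop:depth}
A network of depth $D$ and activity $A$ has at most $(2A+1)^D$ affine pieces on any line segment in its domain, regardless of its size. For a layered network without skipping connections the number of pieces is at most $(2A+1)^A$.
\end{proposition}
\begin{proof}
Consider an interval on which all neurons of depth less than $l$ are affine. The inputs of the neurons of depth $l$ are affine there as well. One that changes sign is positive at an endpoint, so there are at most $2A$ new breakpoints. This proves the first bound.

If the function is not constant on the segment, it is non-constant on some subinterval where the set of active neurons is fixed. Without skipping connections, every layer must contain an active neuron there. Hence $D\leq A$.
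\end{proof}

\section{Exact sorting revisited}\label{s:sorting}

\subsection{Linear activity}

\begin{theorem}\label{thm:sort}
For $N\geq2$, the least activity of a network with skipping connections that sorts all vectors in $\R^N$ lies between $N-1$ and $8N-12$.
\end{theorem}
\begin{proof}
Sorting is homogeneous and CPWL, and it commutes with subtracting the mean from all entries. The upper bound is Theorem~\ref{thm:main} with $n=N-1$.

For the lower bound we may assume that there are no biases. The leading neuron is active at one of the points $\pm e_i$. The derivative of sorting at that point moves entry $i$ to the last or first position and sorts the other $N-1$ entries. The result follows by induction from Lemma~\ref{lem:local}(ii).
\end{proof}

\subsection{Networks of nearly linear size}

The network in Theorem~\ref{thm:sort} has a subroutine for every face, so it is enormous. We obtain a network of moderate size by using the construction only on small blocks.

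\begin{lemma}\label{lem:size}
There is an absolute constant $\gamma$ such that, for all $n\geq2$, some network of size at most $2^{n^\gamma}$ and activity at most $8n$ sorts $n$ numbers.
\end{lemma}
\begin{proof}
We apply \S\ref{s:general} to the hyperplanes $x_i=x_j$ and $x_i=0$ in $\R^n$. Call a quantity \emph{moderate} if it is at most $2^{P(n)}$ for a fixed polynomial $P$. The number of faces is moderate. Each face contributes at most $2n+s^{-1}(3/s)^n$ neurons in Lemma~\ref{lem:subroutine} and $3n$ in Proposition~\ref{prop:eliminate}. By the definition of $s$, it suffices to show that $1/\delta$ and $C_1$ can be taken moderate.

By Cramer's rule, the constant in~\eqref{eq:kappa} is moderate for any family of subspaces given by equations with moderate integer coefficients. This settles $1/\delta$. It also follows from Cramer's rule that the projections $\pi_E$ are rational matrices with moderate numerators and denominators.

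The first chains contain a moderate number $m$ of tests in total. Each space $Y$ in~\eqref{eq:generic} is an intersection of at most $n$ out of $2m$ subspaces, so each vector $e$ has to avoid at most $J=(2m+1)^n$ proper subspaces of $V_E^\perp$. We take $e=\pi_Eq/|\pi_Eq|$, with $q$ in a rational grid of $J+1$ points per coordinate that lies within distance $1/(4\sqrt n)$ of the intended basis vector. Such a grid exists with a moderate common denominator. A proper subspace of $\R^n$ contains at most a fraction $1/(J+1)$ of the grid, so a valid $q$ exists.

With these choices the constant $\kappa$ in the proof of Lemma~\ref{lem:ties} is moderate. For the first chains we have $\dist(x,K_i)=|e\cdot z|$ and $\dist(x,V_i)=|z|$, so we may take $\varepsilon=\kappa^{-n}$. Hence $C_1$ is moderate.
\end{proof}

A \emph{$b$-sorter} is an element that sorts at most $b$ lines. Chv\'atal~\cite{chvatal}, working out a proposal of Ajtai, Koml\'os and Szemer\'edi, proves the following. For all sufficiently large $b$ and all $N\geq b$, one can sort $N$ numbers with $\OO(\log N/\log b)$ layers of $b$-sorters, where the sorters in a layer act on fixed disjoint sets of lines and the implied constant is absolute.

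\begin{theorem}\label{thm:small}
There are networks with skipping connections that sort all vectors in $\R^N$, with size $N^{1+o(1)}$ and activity $\OO(N\log N/\log\log N)$. Furthermore, for each fixed $\eta>0$ and all large $N$, there are such networks with size $\OO_\eta(N\log N)$, depth $\OO_\eta(\log N)$ and activity at most $\eta N\log N$.
\end{theorem}
\begin{proof}
Replace every $b$-sorter by the network of Lemma~\ref{lem:size}. A layer of sorters then has at most $2^{b^\gamma}N$ neurons, depth at most $2^{b^\gamma}$ and activity at most $8N$. The total activity is $\OO(N\log N/\log b)$. For the first statement take $b=\lfloor(\log_2N)^{1/(2\gamma)}\rfloor$. For the second take $b$ to be a large constant.
\end{proof}

\begin{remark}
The dependence of the size on $\eta$ can not be removed. The set of active neurons determines the affine map that a network applies, and sorting involves $N!$ such maps. Size $S$ and activity $A$ must therefore satisfy $(eS/A)^A\geq\sum_{k\leq A}\binom Sk\geq N!$. If $S=\OO(N\log N)$, this forces $A=\Omega(N\log N)$.
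\end{remark}

\section{Discussion and concluding remarks}

\subsection{How much of a network has to take part in a computation?}

For arbitrary CPWL maps on a $d$-dimensional cube, the worst-case answer lies between $2d$ and $8d+4$ neurons. For $d=1$ it is exactly two. We have not determined the constant in higher dimensions.

The arguments suggest an algorithmic reading. An input calls at most one subroutine per dimension. Each call costs a constant number of active neurons, however many branches it distinguishes. Continuity costs additional neurons only at ties, and the dimension bounds the number of ties over the whole computation.

Low activity is a property of the representation and does not by itself give a fast evaluation. One still has to find out which neurons are active. Our weights are also very large, and we make no claim about finite precision arithmetic.

\subsection{Can a network be both small and mostly idle?}

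Theorem~\ref{thm:small} shows that nearly linear size is enough to improve on all networks of comparison elements by an unbounded factor. We do not know whether exact sorting is possible with polynomial size and activity $\OO(N)$. Counting the sets of active neurons does not exclude it. The same question can be asked for any algorithm that compiles to a small ReLU network, since our construction starts from the pieces of the function and makes no use of a short program that produces them.

\end{document}
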